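# Time-invariant scalar plants with uncertain gain recover predefined performance under slow sampling, at the cost of exponentially many violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slowly sampled controller cannot keep a perturbed integrator inside a predefined set $|x|\le\varepsilon$. This paper determines how often the set must be violated for the time-invariant scalar plant $\dot x=g(x)(u+\delta(x))$. The functions $g$ and $\delta$ are locally Lipschitz, and only the global bounds $0<g_1\le g\le g_2$ and $|\delta|\le\bar\delta$ are known. Controllers are deterministic, receive exact samples with period $\tau$, and act through a zero-order hold with capacity $c_1>\bar\delta$. Let $K=g_2\tau\bar\delta/\varepsilon$. For $g_1<g_2$ and large $K$, every controller is shown to produce at least $cK^{-3}e^K$ samples outside the set for some plant. For every $K\ge1$, a controller is constructed that, starting in the set, produces at most $CK^5e^K$ such samples for all plants. The constants depend only on $g_2/g_1$ and $c_1/\bar\delta$. Predefined performance is therefore eventually recovered at any sampling period, with a number of violations independent of all Lipschitz constants. For a fixed, known bound on the normalized Lipschitz constant of the gain alone, a modified controller reduces this number to a polynomial in $K$.

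## 1 Introduction

Barrier function-based adaptive sliding-mode controllers (BFASMC) [2], prescribed performance controllers [3] and funnel controllers [4] keep an error inside a set chosen in advance, without using a bound on the perturbation. They rely on continuous feedback to do so.

Ovalle, Gonzalez, Fridman and Haimovich [1] showed that this guarantee is lost under sampling, whatever the controller. They also gave the condition $\tau<\varepsilon/(g_2c_1+1)^2$ for a sampled BFASMC to retain predefined performance. Here $\tau$ is the sampling period, $\varepsilon$ the width of the set, $g_2$ an upper bound on the input gain, and $c_1$ the actuator capacity.

The impossibility proof in [1] uses a constant perturbation and a single sampling interval. It therefore forces one violation. It leaves open whether a controller can learn from that violation and stay in the set afterwards. For perturbations that vary arbitrarily in time, the answer is easily seen to be negative. This paper answers the question when the gain and the perturbation are unknown functions of the state.

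Three lines of earlier work are related:

- **Sampled controllers with guaranteed accuracy** [1, 5, 6, 7]: Invariance of a set or a funnel is ensured when the period is small relative to known bounds. For a known gain and a perturbation with bounded time derivative, [7] attains the best possible accuracy. These results do not cover longer periods.
- **Limits of feedback** [8, 9]: Nonparametric classes of scalar systems cannot be stabilized when their growth rate, or its product with the period, exceeds a constant. The obstruction is divergence caused by an unbounded drift, which is absent for bounded perturbations.
- **Worst-case learning transients** [10, 11]: The closest positive result, [10], bounds the number of violations for compactly parametrized model families, given a robust control oracle. The bound depends on the size of the parameter set. The exact minimax peak for a scalar linear plant with an unknown pole is found in [11]. The class considered here is nonparametric and is not compact in the uniform norm.

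The results are expressed through $K=g_2\tau\bar\delta/\varepsilon$, where $\bar\delta$ bounds the perturbation. They concern scalar time-invariant plants, exact samples and deterministic controllers. Constants depend only on $g_2/g_1$ and $c_1/\bar\delta$, where $g_1$ is a lower bound on the gain. The contributions are:

- A proof that at least $cK^{-3}e^K$ violations are unavoidable when $g_1<g_2$ and $K$ is large.
- A controller with at most $CK^5e^K$ violations for $K\ge1$ and any capacity $c_1>\bar\delta$. The exponent is thus exact.
- A controller with unrestricted input that uses no bounds on the plant and, at any period, eventually keeps the state in the set.
- A modified controller with polynomially many violations when the gain has a known, fixed normalized Lipschitz constant. No such constant is needed for the perturbation.

Several ingredients are classical. The lower bound reveals an unknown function one point at a time, as in [8], and tracks the expansion of an uncertainty interval, as in data-rate arguments [12]. The controllers use the halving algorithm [13] and a discrete form of Riesz's rising sun argument. Holding an unstable periodic motion by small corrections is the idea of [14].

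## 2 Motivation Example

### 2.1 Considered System

The plant is the time-invariant case of the one in [1]:

$$\dot x=g(x)\big(u+\delta(x)\big),\qquad x(t),u(t)\in\mathbb R. \tag{1}$$

**Assumption 1.** The functions $g$ and $\delta$ are locally Lipschitz, and $0<g_1\le g(x)\le g_2$ and $|\delta(x)|\le\bar\delta$ for all $x\in\mathbb R$. The input satisfies $|u|\le c_1$, where $\bar\delta<c_1<\infty$.

Lipschitz continuity serves only to make solutions unique. No bound on the Lipschitz constants is assumed.

Write $x_k=x(k\tau)$. A *controller* is any sequence of maps $u_k=\eta_k(x_0,\dots,x_k)\in[-c_1,c_1]$, with $u_k$ held on $[k\tau,(k+1)\tau)$. It may depend on $\varepsilon,\tau,g_1,g_2,\bar\delta,c_1$.

The predefined set is $\mathcal E=[-\varepsilon,\varepsilon]$, and a *violation* is an index $k$ with $x_k\notin\mathcal E$. Solutions of (1) with constant input are monotone. Hence a trajectory with $N<\infty$ violations spends at most the time $2N\tau$ outside $\mathcal E$, and eventually stays in $\mathcal E$, also between samples.

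In the proofs, $x$, $t$ and $g$ are divided by $\varepsilon$, $\tau$ and $g_2$, while $u$, $\delta$ and $c_1$ are multiplied by $g_2\tau/\varepsilon$. Then

$$\mathcal E=[-1,1],\qquad \tau=1,\qquad \rho:=g_1/g_2\le g\le1,\qquad |\delta|\le K:=g_2\tau\bar\delta/\varepsilon .$$

The letters $c$ and $C$ denote positive constants that depend only on $g_2/g_1$ and $c_1/\bar\delta$.

### 2.2 Predefined Performance and Its Violations

The following elementary fact is a quantitative form of the one-step argument in [1].

**Proposition 1.** Under Assumption 1, a controller without violations for all plants and all $x_0\in\mathcal E$ exists if and only if $K\le1$. If $K>1$ and $\delta$ may depend on time, then for every controller some perturbation makes every $k\ge1$ a violation.

*Proof.* For $K\le1$ take $u_k=-Kx_k$. If $|x_k|\le1$, then $-K(1+x_k)\le\dot x\le K(1-x_k)$ during the next period, so $|x_{k+1}|\le1$.

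For $K>1$ take $g\equiv1$. The perturbations $\delta=\pm K$ give values of $x_{k+1}$ that differ by $2K>2$, so one of them is outside $\mathcal E$. A constant perturbation achieves this at $k=0$, and a time-dependent one achieves it at every step. ∎

The condition of [1] implies $K<g_2c_1/(g_2c_1+1)^2\le1/4$. For $K>1$, the question that remains is the following.

**Problem 1** (Predefined performance with a violation budget). Given $N$, find a controller that produces at most $N$ violations for every plant satisfying Assumption 1 and every $x_0\in\mathcal E$.

The least $N$ for which Problem 1 is solvable is denoted by $N^*$.

### 2.3 Unsolvability with a Subexponential Budget

The lower bound places each new sample in a large gap between earlier ones. The next lemma limits the cumulative effect of these placements.

**Lemma 1.** Let $1\le k\le M$ and $x_0\in\mathbb R$. For $j=1,\dots,k$, let $L_j$ be a compact interval of length $D_j>0$. Let $x_j$ be the midpoint of a longest piece among those into which $x_0,\dots,x_{j-1}$ cut $L_j$.

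Fix $z\notin\{x_0,\dots,x_k\}$. Let $\ell_j\in(0,\infty]$ be the length of the component of $\mathbb R\setminus\{x_0,\dots,x_j\}$ containing $z$, and let $\mathcal J=\{j\ge1:\ell_j<\ell_{j-1}\}$. Then

$$\sum_{j\in\mathcal J}\frac{D_j}{\ell_j}\le2M\log_2(80M).$$

*Proof.* Let $2G_j$ be the length of the chosen piece. There are at most $j+1\le2M$ pieces, so

$$D_j\le4MG_j. \tag{2}$$

For $j\in\mathcal J$, the point $x_j$ splits the previous component of $z$ into two parts, each of length at least $G_j$. Hence

$$G_j\le\ell_j,\qquad \ell_j+G_j\le\ell_{j-1},\qquad |x_j-z|\le\ell_j .$$

Let $m_j$ be the number of earlier points in $L_j\setminus[z-\ell_j,z+\ell_j]$. They cut this set into at most $m_j+2$ intervals, each of length at most $2G_j$. Thus $D_j\le2\ell_j+2(m_j+2)G_j$, which gives

$$D_j/\ell_j\le6+2m_jG_j/\ell_j .$$

By (2), a point $x_i$ counted in $m_j$ satisfies $\ell_j<|x_i-z|\le5M\ell_j$. For fixed $i$, the indices satisfying these inequalities are consecutive elements of $\mathcal J$. The first has $G_j/\ell_j\le1$. Each later one has

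$$G_j/\ell_j\le\log_2(1+G_j/\ell_j)\le\log_2(\ell_{j-1}/\ell_j).$$

The sum of $G_j/\ell_j$ over these indices therefore telescopes to at most $1+\log_2(5M)$. There are at most $M$ values of $i$, so the total is at most $6M+2M(1+\log_2(5M))=2M\log_2(80M)$. ∎

**Theorem 1.** Let Assumption 1 hold with $g_1<g_2$. If $K$ exceeds a constant depending only on $g_2/g_1$ and $c_1/\bar\delta$, then

$$N^*\ge cK^{-3}e^K .$$

For every controller, this many violations occur from $x_0=0$ for some smooth $g$ and some nondecreasing $\delta$ with Lipschitz constant at most $\bar\delta/\varepsilon$.

*Proof.* Fix a controller. Assume $K\ge14$ and $g_2/g_1\ge1+2/K$, and put

$$Y=1+\frac3K,\quad \lambda=\frac{K-1}{Y},\quad \theta=\frac6{e^\lambda-1},\quad M=\Big\lfloor\frac1{16K^2\theta}\Big\rfloor,\quad \kappa=\frac1{2Mc_1},\quad \alpha=1+\frac1K .$$

Since $K-4\le\lambda\le K$, one has $1\le M\le e^K$, $M\ge cK^{-2}e^K$ and $\log_2(80M)\le2K$.

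*Step 1: A hidden state.* Let $f$ be odd, continuous and piecewise linear, with slope $\lambda$ on $[0,Y]$, slope $\kappa$ on $[Y,Y+1/\kappa]$, and slope zero beyond. Then $|f|\le K$. Consider

$$\dot y=u+f(y),\qquad y(0)=\xi\in\Xi_0=[0,1/K]. \tag{3}$$

The plant will be (3) written in a coordinate $x$ that is constructed against the controller.

Once $x_0,\dots,x_{j-1}$ are chosen, the inputs $u_0,\dots,u_{j-1}$ are fixed, and (3) defines continuous functions $y_i(\xi)=y(i)$ for $i\le j$. On $[0,M]$ the solutions remain in $|y|\le Y+1/\kappa$, where $f$ has slope at least $\kappa$. For $\xi<\xi'$, the differences $\Delta_i=y_i(\xi')-y_i(\xi)$ therefore satisfy

$$\Delta_i\ge e^\kappa\Delta_{i-1}>0. \tag{4}$$

*Step 2: Choice of the samples.* Distinct points $x_0=0,x_1,\dots,x_M$ and nested nondegenerate compact intervals $\Xi_j$ are constructed by induction. Let $\phi_j^\xi$ be the piecewise linear interpolant of the points $(x_i,y_i(\xi))$, $i\le j$, continued with slope $\alpha$ on both unbounded sides. The induction hypothesis is

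$$\big|(\phi_j^\xi)'-\alpha\big|\le\frac1{2K}\qquad\text{for all }\xi\in\Xi_j. \tag{5}$$

It holds for $j=0$. Let $d_j$ be the length of $y_j(\Xi_j)$.

Assume (5) for $j-1$, and define $X(\xi)=(\phi_{j-1}^\xi)^{-1}(y_j(\xi))$ on $\Xi_{j-1}$. For $\xi<\xi'$, (4) gives $0\le\phi_{j-1}^{\xi'}-\phi_{j-1}^{\xi}\le\Delta_{j-1}$ everywhere. Hence

$$\phi_{j-1}^\xi(X(\xi'))-\phi_{j-1}^\xi(X(\xi))\in[\Delta_j-\Delta_{j-1},\ \Delta_j].$$

The slopes of $\phi_{j-1}^\xi$ lie in $[1,2]$, so

$$\tfrac12(\Delta_j-\Delta_{j-1})\le X(\xi')-X(\xi)\le\Delta_j. \tag{6}$$

Thus $X$ is continuous and strictly increasing.

One of the three intervals $\{X\le-1\}$, $\{|X|\le1\}$ and $\{X\ge1\}$ has an image under $y_{j-1}$ of length at least $d_{j-1}/3$. Let $L_j$ be its image under $X$, and let $D_j$ be the length of $L_j$. Choose $x_j$ as in Lemma 1, and set

$$\Xi_j=X^{-1}\big([x_j-\theta D_j,\ x_j+\theta D_j]\big).$$

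The interval in brackets lies in $L_j$, by (2) and $\theta\le1/(4M)$. Therefore (6) gives

$$d_j\ge2\theta D_j. \tag{7}$$

*Step 3: Verification of (5).* Let $\xi\in\Xi_j$. Since the intervals are nested and the earlier slopes are at most 2,

$$|y_i(\xi)-\phi_{i-1}^\xi(x_i)|\le2\theta D_i\qquad(1\le i\le j).$$

In the notation of Lemma 1, inserting $x_i$ changes the slope at $z$ by at most $2\theta D_i/\ell_i$ if $i\in\mathcal J$, and leaves it unchanged otherwise. The total change is at most

$$4\theta M\log_2(80M)\le8K\theta M\le\frac1{2K}.$$

This closes the induction.

*Step 4: Counting the violations.* By (4) and (6), $D_j\ge\kappa d_{j-1}/6$. With (7) and $\theta\ge6e^{-K}$, every step satisfies

$$d_j\ge2\kappa e^{-K}d_{j-1}.$$

Suppose now that $x_{j-1}$ and $x_j$ both lie in $\mathcal E$. As $x_j$ is interior to $L_j$, the interval $\{|X|\le1\}$ was chosen. By (5), $\phi_{j-1}^\xi$ maps $\mathcal E$ into $[-Y,Y]$. For $\xi$ in the chosen interval, the solution of (3) therefore starts and ends this period in $[-Y,Y]$, and stays there by monotonicity. Hence $\Delta_j=e^\lambda\Delta_{j-1}$ on that interval, and

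$$d_j\ge2\theta\,\frac{e^\lambda-1}{6}\,d_{j-1}=2d_{j-1}.$$

Let $N$ of the points $x_1,\dots,x_M$ lie outside $\mathcal E$. All but at most $2N$ steps are of the second kind, so $d_M\ge2^M(\kappa e^{-K})^{2N}/K$. On the other hand, $|f|\le K$ gives $d_M\le1/K+2KM\le2/\kappa$. Since $2K\le e^K$, it follows that $2^M\le(e^K/\kappa)^{2N+1}$, that is,

$$2N+1\ge\frac{M\ln2}{K+\ln(2Mc_1)}. \tag{8}$$

The denominator is at most $CK$. Thus $N\ge cK^{-3}e^K$ for large $K$.

*Step 5: A fixed plant.* Choose $\xi\in\Xi_M$. On each bounded gap between the nodes, replace the slope $\sigma$ of $\phi_M^\xi$ by $\alpha+(\sigma-\alpha)b(x)$. Here $b$ is a rescaled copy of one smooth bump, with compact support in the gap, mean one, and $0\le b\le2$. This gives a smooth $\phi$ with $\phi(x_j)=y_j(\xi)$ and $1\le\phi'\le1+2/K$.

Set $g=1/\phi'$ and $\delta=f\circ\phi$. Assumption 1 holds, and $\delta$ is nondecreasing with Lipschitz constant at most $\lambda(1+2/K)\le K$. The substitution $y=\phi(x)$ turns (1) into (3). By induction on $j$, the closed loop started at zero has exactly the samples $x_0,\dots,x_M$. ∎

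**Remark 1.** The proof uses a relative gain uncertainty of only $2/K$. The capacity enters (8) through a logarithm, so a stronger actuator has little effect on the bound.

## 3 Predefined Performance with a Violation Budget

The controller of this section locates two small windows in $\mathcal E$, and then learns to move the state back and forth between them.

Inputs larger than $2\bar\delta$ are not needed, so let $c_1=(1+\nu)K$ with $0<\nu\le1$. Then $|\dot x|\le3K$. The lemmas below assume $K\ge K_0:=2/(\rho\nu)$.

### 3.1 Learning a Transfer

Let $Z$ and $W$ be intervals. A *trial* starts at a sample in $Z$ and holds one input for an integer number of periods. It is a *miss* if it ends outside $W$. A *law* is a map from $Z$ to $[-c_1,c_1]$.

**Lemma 2.** Let $\mathcal L$ be a finite list of laws. Suppose that some member, held for some fixed number $n\le n_0$ of periods, misses from no point of $Z$. Then a rule that knows only $\mathcal L$, $W$ and $n_0$ makes at most $n_0(1+\log_2|\mathcal L|)$ misses in any sequence of trials.

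*Proof.* This is the halving algorithm [13]. Begin with duration one and the full list. At $z\in Z$, apply a median of the values of the remaining laws. If the trial ends above $W$, discard the laws whose value at $z$ is at least the applied input. If it ends below $W$, discard those whose value is at most that input.

The end point is nondecreasing in the input, so only laws that would also have missed are discarded. Each miss removes at least half of the list. When the list becomes empty, restore it and increase the duration by one. At duration $n$ it never becomes empty. ∎

A *transfer* consists of a compact interval $Z$, a target $q\notin Z$, a compact interval $U\subset[-c_1,c_1]$ and a number $s>0$. These are known to the controller and satisfy two conditions.

**(T1)** For all $u\in U$ and all $x$ in the smallest interval containing $Z$ and $q$, the number $u+\delta(x)$ points from $Z$ to $q$ and has modulus at least $s$.

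**(T2)** There is a positive integer $n\le n_0$ such that every $z\in Z$ has an input $u(z)\in U$ with $T(z,u(z))=n$, where $T$ is the travel time

$$T(z,u)=\int_z^q\frac{dx}{g(x)(u+\delta(x))}.$$

For $z,z'\in Z$ and $u'\in U$, (T1) gives

$$|T(z',u')-n|\le\frac{|z'-z|}{\rho s}+\frac{n\,|u'-u(z)|}{s}. \tag{9}$$

Since $|\dot x|\le3K$, a trial of duration $n$ ends in $[q-r,q+r]$ whenever

$$|T(z',u')-n|\le r/(3K). \tag{10}$$

**Lemma 3.** For any transfer and any $r>0$, some rule misses $[q-r,q+r]$ at most

$$n_0\left(1+\Big\lceil\frac{6K|Z|}{\rho sr}\Big\rceil\log_2\Big(2+\frac{6Kn_0|U|}{sr}\Big)\right)$$

times, where $|Z|$ and $|U|$ denote lengths.

*Proof.* Divide $Z$ into cells of length at most $\rho sr/(6K)$, and take a grid in $U$ with spacing at most $sr/(6Kn_0)$. Let $\mathcal L$ consist of all assignments of a grid value to each cell. By (9), one assignment satisfies (10) at every point of $Z$. Lemma 2 gives the bound. ∎

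### 3.2 Positioning and Probing

Inputs of modulus greater than $K$ move the state at a speed bounded away from zero. This allows accurate positioning, provided that violations are accepted.

**Lemma 4.** Given $p\in\mathcal E$ and $0<r\le1$, any state $x$ can be brought to a sample in $[p-r,p+r]$ within $C\big(|x|/K+\ln^3(2K/r)\big)$ periods.

*Proof.* Put $s=\nu K/2$ and $H=234K/(\rho\nu^2)$. Let $p_j=p$ for even $j$ and $p_j=p+H$ for odd $j$. Let $W_j$ be the interval with center $p_j$ and radius $r_j=3K2^{-j}$.

For even $j$, take $Z=W_j$, $q=p_{j+1}$ and $U=[K+s,c_1]$. Then $|U|=s$ and (T1) holds. Moreover,

$$T(p_j,K+s)-T(p_j,c_1)\ge\frac{Hs}{9K^2}=\frac{13}{\rho\nu}.$$

Replacing $p_j$ by any $z\in W_j$ changes each travel time by at most $3K/(\rho s)=6/(\rho\nu)$. Hence a single integer $n$ satisfies $T(z,c_1)\le n\le T(z,K+s)$ for all $z\in W_j$. It obeys $n\le n_0:=\lceil H/(\rho s)\rceil\le C$, and (T2) follows by continuity. Odd $j$ is symmetric. By Lemma 3, the transfer from $W_j$ into $W_{j+1}$ is missed at most $C(j+1)$ times.

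Let $J$ be the least even integer with $r_J\le r$. First apply $u_k=-c_1\operatorname{sign}(x_k-p)$ until a sample lies in $W_0$. Each such period moves the state towards $p$ by an amount between $\rho\nu K$ and $3K$, so $W_0$ cannot be skipped. Then attempt the transfers $W_0\to W_1\to\dots\to W_J$. After a miss, return to $W_0$ and start again, keeping what has been learned.

There are at most $CJ^2$ misses. Each attempt, including the return, takes at most $CJ$ periods. ∎

The value of $\delta$ at a point cannot be inferred from nearby values, because no modulus of continuity is known. One-sided bounds are available instead.

**Lemma 5.** Given $p\in\mathcal E$ and $0<r\le1$, there is a procedure, called a *probe*, that starts from any $|x|\le1+3K$ and produces at most $C\ln^4(2K/r)$ violations. Either it keeps the state in $\mathcal E$ forever, or it stops with $|x|\le1+3K$ and returns $\hat\delta(p)\in[-K,K]$ such that

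$$\delta\ge\hat\delta(p)-r\ \text{ on }[p+r,1],\qquad \delta\le\hat\delta(p)+r\ \text{ on }[-1,p-r]. \tag{11}$$

*Proof.* Maintain $v^-\le v^+$ with $\delta\ge v^-$ on $[p+r,1]$ and $\delta\le v^+$ on $[-1,p-r]$. Initially $v^\pm=\pm K$.

Let $v$ be their mean. Use Lemma 4 to reach a sample $z$ with $|z-p|\le r$, and hold $u=-v$ as long as the samples lie in $\mathcal E$. If they never leave, no further violation occurs.

If the first sample outside $\mathcal E$ exceeds 1, then either $[p+r,1]$ is empty or the state has crossed it upwards. Thus $\delta>v$ on that interval, and $v^-$ is replaced by $v$. If the sample is below $-1$, then $v^+$ is replaced by $v$. After at most $1+\log_2(K/r)$ rounds, $v^+-v^-\le2r$, and their mean is returned. ∎

For two probes with the same $r$, evaluating (11) at $a+r$ gives

$$\hat\delta(a)\le\hat\delta(b)+2r\qquad\text{if }b-a\ge2r. \tag{12}$$

A probe that does not stop ends all violations. The proofs below may therefore assume that every probe stops.

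### 3.3 A Controller with the Optimal Exponent

**Theorem 2.** Let Assumption 1 hold and let $K\ge1$. There is a controller that produces at most $C(K^5e^K+|x_0|/\varepsilon)$ violations for every plant and every $x_0\in\mathbb R$. In particular,

$$N^*\le CK^5e^K .$$

*Proof.* Suppose first that $K\ge K_0$. By Lemma 4, it can be assumed that $x_0\in\mathcal E$. Put

$$A=K+1,\qquad s=e^{-A}/4,\qquad I=\lceil20Ae^A\rceil,\qquad r=1/(2I),$$

so that $10Ar\le s$.

*Step 1: Choice of the windows.* Probe the points $z_l=-1+4rl$, $l=0,\dots,I$, with precision $r$. This costs at most $CIK^4\le CK^5e^K$ violations.

Write $\delta_l=\hat\delta(z_l)$ and $F_l=\delta_l-Az_l$. Choose $i<j$ maximizing $F_i-F_j$. Since $F_0-F_I\ge2A-2K=2$, the maximum is at least 2. Maximality implies

$$F_j\le F_l\le F_i\qquad(i\le l\le j). \tag{13}$$

By (12), $2\le2r+A(z_j-z_i)$, so $z_j-z_i\ge1/A$. Define

$$P=[z_i+r,\ z_i+3r],\qquad Q=[z_j-3r,\ z_j-r],$$

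and let $q$ be the center of $Q$.

*Step 2: The windows are joined by transfers.* Let $u_-=-\delta_i+r+s$ and $U=[u_-,c_1]$. This is a nonempty subinterval of $[-c_1,c_1]$, since $\nu K\ge2$. By (11), (T1) holds for $(P,q,U,s)$.

Fix $z\in P$ and $x\in[z,q]$, and let $l$ be the least index with $z_l\ge x+r$. Then $i\le l\le j$ and $z_l-z_i\le x-z+8r$. By (11) and (13),

$$u_-+\delta(x)\le\delta_l-\delta_i+2r+s\le A(x-z)+2s .$$

Since $g\le1$ and $q-z\ge1/A-5r\ge1/(2A)$,

$$T(z,u_-)\ge\frac1A\ln\Big(1+\frac{A(q-z)}{2s}\Big)\ge\frac1A\ln\frac1{4s}=1 .$$

Also $T(z,c_1)\le2/(\rho\nu K)\le1$. Thus (T2) holds with $n=n_0=1$. The reflected argument, using $F_l\ge F_j$, gives a transfer from $Q$ to the center of $P$.

*Step 3: Operation.* Bring the state into $P$ by Lemma 4. Then alternate between the two transfers, each with its own rule from Lemma 3. After a miss, bring the state back into $P$.

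Since $|P|=|Q|=2r$, the total number of misses is at most

$$C\,\frac Ks\,\log_2\Big(2+\frac{24K^2}{sr}\Big)\le CK^2e^K .$$

Each miss costs at most $CK^3$ violations. Successful trials cost none, because $P,Q\subset\mathcal E$. This proves the claim for $K\ge K_0$.

*Step 4: Small $K$.* If $1\le K<K_0$, use only every $m$-th sample, where $m=\lceil K_0/K\rceil$. This replaces $K$ by $mK\in[K_0,2K_0]$. By monotonicity between the samples used, the number of violations grows by a factor of at most $2m\le C$. ∎

**Corollary 1.** Let the input be unrestricted. For every $\tau,\varepsilon>0$ there is a controller, depending only on $\tau$ and $\varepsilon$, with the following property. If $g$ and $\delta$ are bounded and locally Lipschitz with $\inf g>0$, then every trajectory of (1) eventually stays in $\mathcal E$.

*Proof.* For successive integers $i$ with $i^2\tau\ge\varepsilon$, run the controller of Theorem 2 for $g_1=1/i$, $g_2=\bar\delta=i$ and $c_1=2i$. If a wrong guess leaves its next action undefined, apply zero. Pass to $i+1$ when the violations in the current stage exceed the bound of Theorem 2 for the state at which the stage began.

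A stage with valid bounds never ends, so some stage is the last. Every stage has finitely many violations. ∎

**Remark 2.** Theorems 1 and 2 extend the relation between period, width and capacity sought in [1] to a budget of $N$ violations. Fix $g_2/g_1>1$ and $c_1/\bar\delta>1$. For large $N$, Problem 1 is solvable if

$$g_2\tau\bar\delta/\varepsilon\le\ln N-5\ln\ln N-C,$$

and is unsolvable if

$$g_2\tau\bar\delta/\varepsilon\ge\ln N+3\ln\ln N+C .$$

**Remark 3.** The controller shows that the exponent in Theorem 1 cannot be increased; it is not a practical design. It needs exact samples, leaves $\mathcal E$ deliberately while learning, and generally ends in an oscillation inside $\mathcal E$. The number of violations is bounded, but no bound is claimed on the time of the last one.

## 4 Modifying the Controller for Lipschitz Gains

The plant in Theorem 1 has a regular perturbation and a gain that varies on very short scales. The next result shows that such variation of the gain is needed for the exponential cost.

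**Assumption 2.** For a known $\Gamma\ge0$, $|g(x)-g(x')|\le\Gamma g_2|x-x'|/\varepsilon$ for all $x,x'\in\mathcal E$.

**Theorem 3.** Let Assumptions 1 and 2 hold and let $K\ge1$. There is a controller that, for every such plant and every $x_0\in\mathcal E$, produces at most

$$C\big(K\ln(2K)+\ln(1+\Gamma)\big)^5$$

violations. In particular, $N^*\le CK^6$ if $g_1=g_2$.

*Proof.* As in Theorem 2, it suffices to treat $K\ge K_0\ge2$. The grid is replaced by a search, and the tables by affine laws.

Let $t_0=\lceil40K\rceil$, and let $m$ be the least integer with

$$m\ge t_0\big(1+\log_2(45K)\big),\qquad 2^m\ge(4+\Gamma)/\rho^2 .$$

Put $s=2^{-m}$ and $r=s^{17}$, and note that $1/s\ge200K^2$. All probes have precision $r$, and each point is probed at most once. It will be shown that $Cm^5$ violations suffice.

*Step 1: Search for a window.* The *slope* of $[a,b]$ is $S=(\hat\delta(b)-\hat\delta(a))/(b-a)$. It is the mean of the slopes of the two halves. By (12), $S\ge-1$ whenever $b-a\ge2r$.

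Start with $[-1,0]$ and the threshold $A=2K$. If the left half has slope at most $A+1$, move to it and increase $A$ by one. Otherwise move to the right half. Stop after $t_0$ left moves.

The inequality $S\le A$ is preserved. Each right move at least doubles $A+1-S$, which lies in $[1,45K]$. At most $\log_2(45K)$ right moves can therefore be consecutive. Hence the search stops at an interval of length at least $s$ and slope at most $43K$.

Continue halving, now keeping the half with smaller slope, until an interval $[a,a+4r]$ is reached. Let $P=[a+r,a+3r]$, with center $p$. By (11), the oscillation of $\delta$ on $P$ is at most $174Kr\le r/s$. The reflected search in $[0,1]$ gives a window $Q$ of the same length, with center $q$.

*Step 2: The windows are joined by transfers.* Let $u_-=-\hat\delta(a)+r+s$ and $U=[u_-,c_1]$. Again (T1) holds for $(P,q,U,s)$, and $T(z,c_1)\le1$.

Consider a left move from $[a',b']$, of length $2\ell$, made with threshold $A$. Then $\ell\ge s$. On $[b'-\ell,b'-r]$, (11) and (12) give

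$$\delta\le\hat\delta(a')+2A\ell+r\le\hat\delta(a)+2A\ell+3r .$$

Thus $u_-+\delta\le(2A+2)\ell$ there. Since $A\ge4$ and $r\le\ell/6$, crossing this interval takes at least the time $1/(3A)$.

The intervals arising from different left moves are disjoint and lie between $P$ and zero. Therefore $q-p\ge s$ and, for $z\in P$,

$$T(z,u_-)\ge\sum_{t=0}^{t_0-1}\frac1{3(2K+t)}\ge\frac{\ln21}3>1 .$$

So (T2) holds with $n=1$.

*Step 3: The required input is almost affine.* Let $\psi(x,u)=1/(g(x)(u+\delta(x)))$. For $u\in U$ and $x\in[\min P,q]$,

$$\psi\le s^{-2},\qquad s\le-\partial_u\psi\le s^{-3},\qquad 0\le\partial_u^2\psi\le s^{-4}.$$

For $x\in P$, Assumption 2 and the bound on the oscillation of $\delta$ give

$$|\psi(x,u)-\psi(p,u)|\le\frac{\Gamma r}{\rho^2s}+\frac r{\rho s^3}\le rs^{-4}.$$

Put $\Theta(u)=T(p,u)$ and $u_*=u(p)$. Then $|\Theta'|\ge s^2$ and $|\Theta''|\le2s^{-4}$ on $U$. For $z\in P$, the equality $T(z,u(z))=T(p,u_*)$ reads

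$$\Theta(u(z))-\Theta(u_*)=\int_p^z\psi(x,u(z))\,dx .$$

It first gives $|u(z)-u_*|\le rs^{-4}$. Expanding both sides then gives

$$\big|\Theta'(u_*)(u(z)-u_*)-(z-p)\psi(p,u_*)\big|\le r^2s^{-12}+r^2(s^{-4}+s^{-7})\le2r^2s^{-12}.$$

Let $\beta=\psi(p,u_*)/\Theta'(u_*)$. Then $|\beta|\le s^{-4}$ and

$$|u(z)-u_*-\beta(z-p)|\le2r^2s^{-14}\le s^2r/2 .$$

*Step 4: Operation.* Let $\mathcal L$ consist of the maps $a_0+a_1(z-p)$, projected onto $U$. Here $a_0$ ranges over a grid in $[-c_1,c_1]$ with spacing $s^2r/4$, and $a_1$ over a grid in $[-s^{-4},s^{-4}]$ with spacing $s^2/4$. Then $\log_2|\mathcal L|\le Cm$.

One member is within $s^2r$ of $u(z)$ throughout $P$. By (9), its travel time differs from one by at most $sr\le r/(3K)$, so it never misses $Q$. Lemma 2 bounds the number of misses by $Cm$. The transfer from $Q$ to $P$ is symmetric.

Operate as in Step 3 of Theorem 2. There are at most $Cm$ probes, each costing $Cm^4$ violations, and at most $Cm$ misses, each costing $Cm^3$. Finally, $g_1=g_2$ allows $\Gamma=0$. ∎

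**Remark 4.** For $g_1<g_2$ and large $K$, a dependence on $\ln\Gamma$ is necessary. Given $N<cK^{-3}e^K$, stop the construction of Theorem 1 at violation $N+1$. By (2) and Step 4 of that proof, the nodes are at least $e^{-CK(N+1)}$ apart. The resulting gain has Lipschitz constant at most $e^{CK(N+1)}$, after enlarging $C$. Under Assumption 2 with $\Gamma\ge1$, such a budget can therefore be met only if $N+1\ge(\ln\Gamma)/(CK)$.

## 5 Numerical Illustration

The bounds can be evaluated for the parameters simulated in [1]: $\varepsilon=0.01$, $g_1=1$, $g_2=1.5$, $\bar\delta=4.4$ and $c_1=5$.

The condition of [1] allows periods up to about $0.138$ ms. By Proposition 1, operation without violations is possible up to about $1.5$ ms, and not beyond.

For $\tau=50$ ms one has $K=33$. In the proof of Theorem 1, $\lambda=88/3$, $M>5.2\times10^7$, and the normalized capacity is $37.5$. By (8), every controller produces more than $3\times10^5$ violations for some time-invariant plant. By Theorem 2, a finite budget still suffices for all such plants.

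## 6 Conclusions

For time-invariant scalar plants with uncertain gain, the single violation forced in [1] can be increased to $e^{K+O(\ln K)}$ violations as $K=g_2\tau\bar\delta/\varepsilon$ grows, and no further. With exact samples, predefined performance is eventually recovered at every sampling period and for every capacity exceeding the perturbation bound.

The exponential cost comes from fine spatial variation of the input gain. A fixed, known Lipschitz bound on the gain makes the cost polynomial, while the Lipschitz constant of the perturbation may remain unknown and arbitrarily large. The polynomial factor between Theorems 1 and 2 and the effect of measurement noise remain open.
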